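\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PHI}{\mathbf{\Phi}}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\fR}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Optimal Data-Driven System Level Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xue and Matni showed that a finite-horizon LQG controller synthesized from noisy Hankel matrices has sub-optimality linear in the noise bound, with open-loop factors that grow exponentially with the length of the record when the plant is unstable. We replace this by a guarantee that adapts to the data set. Their parameterization ranks controllers by a small-gain level $\gamma$. We give a sequence of convex programs whose output competes with the best controller at each of any given list of small levels at once. On every data set, its regret is at most twice the minimax regret of that data set at three times the noise bound, plus $360\gamma^2$. Persistency of excitation, controllability and stability are not assumed, convex design constraints are allowed, and the output is never worse than the starting controller. As corollaries we obtain a bound quadratic in the noise with no open-loop factor, and a $1/N$ rate for trajectory averaging. We prove that some inflation of the noise bound is necessary. We also exhibit data on which robust synthesis and certainty equivalence both lose order $\gamma$, while the new design loses $O(\gamma^2)$.
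\end{abstract}

\numberwithin{equation}{section}

A controller designed from a finite, noisy record has to serve every plant that could have produced that record. The price of this depends on the record. Some directions are well excited, others are not, and some of the latter hardly matter for control. A guarantee stated through one signal-to-noise ratio cannot tell these cases apart.

For linear quadratic control, existing guarantees fall into two groups. Robust synthesis from an estimated model \cite{dean}, and the direct designs of \cite{depersis,dorfler,furieri} built on Willems' lemma \cite{willems}, have bounds linear in the noise or model error. Certainty equivalence has a quadratic bound once the whole model is known accurately \cite{mania,simchowitz}, and it is asymptotically efficient \cite{wagenmaker}. Fujinami et al.\ \cite{fujinami} obtain a quadratic bound for the controller that minimizes the worst-case excess cost over a confidence ellipsoid. Their burn-in depends on the least excited direction, and they do not give a convex method for this design. Statistical lower bounds appear in \cite{lee,he}.

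Our starting point is the data-driven System Level Synthesis (SLS) of Xue and Matni \cite{xm}. For control horizon $L$, record length $T$, and a small bound $\varepsilon$ on the noise Hankel matrix, their main result \cite[Theorem 5]{xm} is
\begin{equation}\label{eq:xm}
\frac{\hat J-J^\star}{J^\star}\le \mathcal B:=6\varepsilon\|\mathcal G^\star\|_2\Big(2\sqrt L+\|\mathcal T\|_2+\frac{L(1+\|\mathcal O\|_2)\|Q^{1/2}\|_F\|\mathcal T\|_2}{J^\star}\Big).\tag{XM}
\end{equation}
Here $\mathcal G^\star$ represents the optimal closed loop in noise-free data, $\mathcal O$ stacks $I,A,\dots,A^{L-1}$, and $\mathcal T$ is the open-loop map from noise to state over $T-L+1$ steps.

\textbf{Contributions:} Theorem \ref{thm:main} replaces the linear term in \eqref{eq:xm} by the minimax regret of the data set at hand, up to absolute constants, an inflation of the noise bound, and a second-order remainder. To our knowledge, no earlier convex design has such a guarantee on every data set. The synthesis can be started from the controller of \cite{xm}, and then it is at least as good as that controller on every plant consistent with the data. Bounding the minimax regret gives an $O(\varepsilon^2)$ guarantee without $\mathcal T$ or $\mathcal O$ (Corollary \ref{cor:quad}). Theorem \ref{thm:lower} shows that the term $\sqrt L\varepsilon\|G\|_2$ cannot be improved in the worst case, and that our trade-off between the constant and the inflation has the right order.

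Several ideas come from elsewhere. Working with all plants consistent with the data follows \cite{vanwaarde}. Improving on a baseline for all plausible models is the principle of \cite{petrik,armor}, and our step is a common descent step in the sense of \cite{fliege}. Lemma \ref{lem:reflect} is related to the factor-two guarantee for the midpoint scenario in minimax regret optimization \cite{kz}. Hiding the sign of a small input gain is a lower-bound device from \cite{cassel}. What we add is that the SLS cost is convex in the controller and affine in the plant up to $O(\gamma^2)$, with absolute constants, and that descent through growing levels is then near-optimal at all of them.

\textbf{Paper structure:} Section \ref{sec:problem} states the problem, and Section \ref{sec:sls} recalls the parameterization. Section \ref{sec:robust} defines the benchmark and the synthesis. Section \ref{sec:subopt} proves the main theorem, its corollaries and the lower bounds. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} discusses limitations.

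\textbf{Notation:} We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\ip MN=\operatorname{tr}(M^\top N)$, and $\sigma_{\min}(M)=\lambda_{\min}(MM^\top)^{1/2}$. Operators on signals of length $L$ are $L\times L$ block matrices, with blocks $M(t,k)$ indexed from $0$. An operator is \emph{causal} if it is block lower triangular, and \emph{strictly causal} if its diagonal blocks also vanish. A semicolon stacks matrices vertically.

\section{Problem Statement}\label{sec:problem}

Let $z(t)=[x(t);u(t)]\in\mathbb R^{n+m}$ and $\Theta=[A\ B]$, and consider
\begin{equation}\label{eq:lti}
x(t+1)=\Theta z(t)+w(t),\qquad x(0)=w(-1).
\end{equation}
Controllers are causal linear maps $u=\mathcal Kx$ over a horizon $L\ge2$. Under independent $\mathcal N(0,\sigma^2I)$ disturbances, the cost $J_\Theta(\mathcal K)\ge 0$ is defined by
\[
J_\Theta(\mathcal K)^2=\sigma^{-2}\,\mathbb E\|\cC z\|_2^2,\qquad
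\cC=\operatorname{blkdiag}(C,\dots,C,C_F),\quad C=\operatorname{blkdiag}(Q^{1/2},R^{1/2}),
\]
where $Q,R\succeq0$ and the terminal weight $C_F$ is arbitrary. As in \cite{xm}, $J$ is thus the square root of the LQG cost. Let $J^\star_\Theta$ be its minimum. The true plant $\Theta^\star$ is unknown, and we assume $J^\star:=J^\star_{\Theta^\star}>0$.

The data form a matrix whose columns are length-$L$ windows of noisy trajectories of the true plant. Its block rows are $Z_j=[X_j;U_j]$, $j=0,\dots,L-1$. For one trajectory it is the Hankel matrix $\mathcal H_L(z)$. A plant $\Theta$ explains the data with the noise matrix
\[
W_\Theta=[X_1-\Theta Z_0;\ X_2-\Theta Z_1;\ \dots;\ X_{L-1}-\Theta Z_{L-2}].
\]
Fix any norm $\|\cdot\|_{\rm w}\ge\|\cdot\|_2$ on such matrices, and put
\[
\Sigma_\varepsilon=\{\Theta:\|W_\Theta\|_{\rm w}\le\varepsilon\}.
\]
We are given $\varepsilon>0$ with $\Theta^\star\in\Sigma_\varepsilon$. The default norm is the spectral norm, for which this follows from the hypothesis $\|\mathcal H_L(w)\|_2\le\varepsilon$ of \cite{xm}. Other choices add energy or entrywise bounds. The set $\Sigma_\varepsilon$ may be unbounded, but $\{W_\Theta:\Theta\in\Sigma_\varepsilon\}$ is compact and convex, being an affine section of a ball.

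\section{Data-Driven System Level Synthesis}\label{sec:sls}

\subsection{System Level Synthesis}

Write \eqref{eq:lti} as $\cM_\Theta z=w$, where $(\cM_\Theta z)(0)=x(0)$ and $(\cM_\Theta z)(t)=x(t)-\Theta z(t-1)$ for $t\ge1$. The \emph{system response} of a controller is the closed-loop map $\PHI:w\mapsto z$. Its state and input parts are $\PHI_x$ and $\PHI_u$, and its cost is $\|\cC\PHI\|_F$.

\begin{theorem}[{\cite[Theorems 2.1 and 2.2]{anderson}}]\label{thm:sls}
The achievable responses are exactly the causal $\PHI$ with $\cM_\Theta\PHI=I$. If $\hat\PHI$ is causal and $\cM_\Theta\hat\PHI=I+\Delta$ with $\Delta$ strictly causal, then the controller $\hat\PHI_u\hat\PHI_x^{-1}$ has response $\hat\PHI(I+\Delta)^{-1}$.
\end{theorem}

An optimal response $\PHI^\star_\Theta$ therefore solves a least-squares problem on an affine space, and every achievable $\PHI$ satisfies
\begin{equation}\label{eq:pyth}
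\|\cC\PHI\|_F^2-(J^\star_\Theta)^2=\|\cC(\PHI-\PHI^\star_\Theta)\|_F^2.
\end{equation}
We write $\PHI^\star$ for an optimal response of the true plant.

\subsection{A Data-Driven Formulation}

Let $\bH$ be the causal operator with $\bH(t,k)=Z_{t-k}$, and set $\bF=\cC\bH$ and $\eta=\sqrt L\,\varepsilon$. A \emph{parameter} is a causal $G$ with $(I_L\otimes X_0)G=I$. It defines the controller $(\bH G)_u(\bH G)_x^{-1}$, whose response and cost on the plant $\Theta$ we denote by $\PHI_\Theta(G)$ and $J_\Theta(G)$. Let $\bW_\Theta$ be the strictly causal operator with
\[
\bW_\Theta(t,k)=X_{t-k}-\Theta Z_{t-k-1},\qquad t>k.
\]
The next lemma restates \cite[Theorem 4 and (3.9)]{xm}.

\begin{lemma}\label{lem:param}
For every plant $\Theta$ and parameter $G$, we have $\|\bW_\Theta\|_2\le\sqrt L\|W_\Theta\|_2$ and
\begin{equation}\label{eq:J}
\PHI_\Theta(G)=\bH G(I+\bW_\Theta G)^{-1},\qquad J_\Theta(G)=\|\bF G(I+\bW_\Theta G)^{-1}\|_F.
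\end{equation}
\end{lemma}
\begin{proof}
Each of the $L$ block columns of $\bW_\Theta$ is a zero-padded submatrix of $W_\Theta$, which gives the norm bound. Comparing blocks gives $\cM_\Theta\bH=I_L\otimes X_0+\bW_\Theta$. Hence $\cM_\Theta\bH G=I+\bW_\Theta G$, and Theorem \ref{thm:sls} applies.
\end{proof}

If $\|\bW_\Theta G\|_2\le\gamma<1$, it follows that
\begin{equation}\label{eq:gain}
\frac{\|\bF G\|_F}{1+\gamma}\le J_\Theta(G)\le\frac{\|\bF G\|_F}{1-\gamma}.
\end{equation}
With $S=\cC\PHI^\star_\Theta$ we also have $\cC\PHI_\Theta(G)-S=(\bF G-S-S\bW_\Theta G)(I+\bW_\Theta G)^{-1}$. By \eqref{eq:pyth}, therefore,
\begin{equation}\label{eq:approx}
\log\frac{J_\Theta(G)}{J_\Theta^\star}\le\frac{\big(\|\bF G-S\|_F/J^\star_\Theta+\gamma\big)^2}{2(1-\gamma)^2}.
\end{equation}

We call $\eta\|G\|_2$ the \emph{level} of $G$. It bounds $\|\bW_\Theta G\|_2$ on $\Sigma_\varepsilon$. When the data are exciting, every controller of moderate closed-loop gain has a parameter of small level. The main theorem does not need this fact.

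\begin{lemma}\label{lem:rep}
Suppose $\sigma_0:=\sigma_{\min}([X_0;U_0;\dots;U_{L-1}])>0$. Let $\PHI$ be achievable for a plant $\Theta\in\Sigma_\varepsilon$, and suppose $\rho:=\eta(1+\|\PHI_u\|_2)/\sigma_0<1$. Then $\PHI=\PHI_\Theta(G)$ for a parameter $G$ of level at most $\rho/(1-\rho)$.
\end{lemma}
\begin{proof}
Let $P_x$ and $P_u$ be the first two block columns of the pseudoinverse of $[X_0;U_0;\dots;U_{L-1}]$. Both have norm at most $1/\sigma_0$. Since $\bW_\Theta$ is strictly causal, the equation
\[
G=I_L\otimes P_x+(I_L\otimes P_u)\PHI_u(I+\bW_\Theta G)
\]
has a unique solution, and this solution is causal. It satisfies $(I_L\otimes X_0)G=I$ and $(\bH G)_u=\PHI_u(I+\bW_\Theta G)$. So $\PHI_\Theta(G)$ has input part $\PHI_u$, which determines its state part. Taking norms in the equation gives $\eta\|G\|_2\le\rho(1+\eta\|G\|_2)$.
\end{proof}

\section{Robust Data-Driven System Level Synthesis}\label{sec:robust}

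\subsection{The Minimax Regret of a Data Set}

Let $\mathcal D$ be a closed convex set of parameters, by default the set of all of them. It may, for example, impose a sparsity pattern on $\bH G$. Define the nested compact convex sets
\[
\Gamma_\gamma=\{G\in\mathcal D:\ \eta\|G\|_2\le\gamma\}.
\]
The program of \cite{xm} minimizes the upper bound $\|\bF G\|_F/(1-\gamma)$ in \eqref{eq:gain} over $\gamma<1$ and $G\in\Gamma_\gamma$. We compare instead with the best element of $\Gamma_\gamma$ for each plant.

\begin{definition}
Suppose $\Gamma_\gamma\neq\emptyset$. The \emph{regret} of a parameter, or of any controller, at level $\gamma$, and the \emph{minimax regret} of the data at noise bound $\varepsilon'\ge\varepsilon$, are
\[
r_\Theta(G;\gamma)=\log\frac{J_\Theta(G)}{\min_{G'\in\Gamma_\gamma}J_\Theta(G')},\qquad
\fR_{\varepsilon'}(\gamma)=\min_{G\in\Gamma_\gamma}\ \max_{\Theta\in\Sigma_{\varepsilon'}}r_\Theta(G;\gamma).
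\]
The set $\Gamma_\gamma$ is always formed with the original $\varepsilon$.
\end{definition}

Since $J^\star>0$, no parameter has $\bF G=0$, so these quantities are well defined. The extrema are attained by compactness. No method that selects from $\Gamma_\gamma$ can guarantee regret below $\fR_{\varepsilon'}(\gamma)$ on $\Sigma_{\varepsilon'}$, whatever its running time.

There are two obstacles to attaining this benchmark. The min--max problem is not convex. Moreover, the level at which the true plant has a good controller is unknown, so one controller has to serve many levels.

\subsection{A Robust Descent Formulation}

For $G\in\Gamma_\gamma$, put $Y=\bF G$ and
\[
\ell_\Theta(h)=2\ip{Y}{\bF h-Y\bW_\Theta h}.
\]
This expression is linear in $h$ and affine in $W_\Theta$. Define
\begin{equation}\label{eq:step}
D_\gamma(G)=-\min_{h:\,G+h\in\Gamma_\gamma}\ \max_{\Theta\in\Sigma_\varepsilon}\Big\{\ell_\Theta(h)+\tfrac32\|\bF h\|_F^2\Big\}\ \ge0 .
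\end{equation}
This is a convex program in $h$. Its uncertain term has the form $\ip{M(h)}{W_\Theta}$ with $M$ linear. For the spectral norm, duality gives
\[
\max_{\Theta\in\Sigma_\varepsilon}\ip{M}{W_\Theta}
=\inf_{\Lambda=[\Lambda_0;\dots;\Lambda_{L-2}]}\Big\{\sum_j\ip{\Lambda_j}{X_{j+1}}+\varepsilon\|M-\Lambda\|_*\ :\ \sum_j\Lambda_jZ_j^\top=0\Big\}.
\]
With the default choices, \eqref{eq:step} is therefore a semidefinite program in the data matrices, and no model is estimated. We assume that it is solved exactly.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $G_0\in\mathcal D$ and levels $\eta\|G_0\|_2\le\gamma_1<\dots<\gamma_p\le1/30$.
\begin{enumerate}
\item Set $G=G_0$.
\item For $\gamma=\gamma_1,\dots,\gamma_p$ in turn: while $D_\gamma(G)>60\gamma^2\|\bF G\|_F^2$, replace $G$ by $G+h$, where $h$ solves \eqref{eq:step}.
\item Return $\hat G=G$.
\end{enumerate}
If $G_0$ has level above $1/30$, the list of levels is empty and $\hat G=G_0$. In the \emph{doubling schedule}, $G_0$ has least spectral norm in $\mathcal D$, $\gamma_1=\eta\|G_0\|_2$, and $\gamma_{j+1}=\min\{2\gamma_j,1/30\}$ until $1/30$ is reached. If $\rho\le1/30$ and $\Gamma_\rho\ne\emptyset$, this schedule contains a level in $[\rho,2\rho]$.

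\section{Sub-optimality Analysis}\label{sec:subopt}

Our main result holds for all data, dimensions, horizons, noise norms and constraint sets.

\begin{theorem}\label{thm:main}
Algorithm 1 makes at most $1+13\log\big(J_{\Theta^\star}(G_0)/(\gamma J^\star)\big)$ replacements at level $\gamma$. For every $\Theta\in\Sigma_\varepsilon$, its output satisfies $J_\Theta(\hat G)\le J_\Theta(G_0)$ and
\begin{equation}\label{eq:main}
r_\Theta(\hat G;\gamma)\le\Big(1+\frac1\theta\Big)\Big(\fR_{(1+2\theta)\varepsilon}(\gamma)+180\gamma^2\Big)
\end{equation}
for all $\gamma\in\{\gamma_1,\dots,\gamma_p\}$ and all $\theta\in(0,1]$. In particular, $\hat J=J_{\Theta^\star}(\hat G)$ satisfies
\begin{equation}\label{eq:oracle}
\log\frac{\hat J}{J^\star}\le\min_{\gamma\in\{\gamma_1,\dots,\gamma_p\}}\Big\{\min_{G\in\Gamma_\gamma}\log\frac{J_{\Theta^\star}(G)}{J^\star}+2\,\fR_{3\varepsilon}(\gamma)+360\gamma^2\Big\}.
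\end{equation}
\end{theorem}

If $G_0$ is the solution of the program of \cite{xm}, any bound on its cost, such as \eqref{eq:xm}, passes unchanged to $\hat G$.

The proof has three steps. We first trap the change in cost between two convex quadratics. We then show that the algorithm either improves the cost on all consistent plants, or has reached a parameter that is nearly optimal for one of them. Finally, we show that any parameter of the latter kind is nearly minimax.

We use one estimate twice. Let $\Omega(\Delta)=(I+\Delta)^{-1}(I+\Delta)^{-\top}$, so that $\|Y(I+\Delta)^{-1}\|_F^2=\ip Y{Y\Omega(\Delta)}$. If $\|\Delta\|_2\le\nu\le1/10$, multiplying the two Neumann series gives
\begin{equation}\label{eq:neumann}
\begin{aligned}
\|\Omega(\Delta)-I\|_2&\le(1-\nu)^{-2}-1\le2.35\nu,\\
\|\Omega(\Delta)-I+\Delta+\Delta^\top\|_2&\le(1-\nu)^{-2}-1-2\nu\le3.5\nu^2.
\end{aligned}
\end{equation}

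\begin{lemma}\label{lem:sandwich}
Let $G$ and $G+h$ be parameters, and let $Y=\bF G$. Let $\Theta$ be a plant for which $\|\bW_\Theta G\|_2$ and $\|\bW_\Theta(G+h)\|_2$ are at most $\nu\le1/10$. Then
\[
\Big|J_\Theta(G+h)^2-J_\Theta(G)^2-\ell_\Theta(h)-\|\bF h\|_F^2\Big|\le\tfrac12\|\bF h\|_F^2+30\nu^2\|Y\|_F^2.
\]
\end{lemma}
\begin{proof}
Put $V=\bF h$, $\Omega=\Omega(\bW_\Theta G)$ and $\Omega'=\Omega(\bW_\Theta(G+h))$. By \eqref{eq:J},
\[
J_\Theta(G+h)^2-J_\Theta(G)^2=\ip Y{Y(\Omega'-\Omega)}+2\ip V{Y\Omega'}+\ip V{V\Omega'}.
\]
By \eqref{eq:neumann},
\begin{align*}
|\ip Y{Y(\Omega'-\Omega)}+2\ip Y{Y\bW_\Theta h}|&\le7\nu^2\|Y\|_F^2,\\
|2\ip V{Y\Omega'}-2\ip VY|&\le4.7\nu\|V\|_F\|Y\|_F\le\tfrac14\|V\|_F^2+23\nu^2\|Y\|_F^2,\\
|\ip V{V\Omega'}-\|V\|_F^2|&\le\tfrac14\|V\|_F^2.
\end{align*}
Adding the three estimates proves the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\gamma\le1/30$ and $G\in\Gamma_\gamma$. Put $Y=\bF G$ and $D=D_\gamma(G)$.
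\begin{enumerate}
\item[(a)] If $h$ solves \eqref{eq:step}, then $J_\Theta(G+h)^2\le J_\Theta(G)^2-D+30\gamma^2\|Y\|_F^2$ for every $\Theta\in\Sigma_\varepsilon$.
\item[(b)] Some $\Theta'\in\Sigma_\varepsilon$ satisfies $J_{\Theta'}(G)^2-\min_{\Gamma_\gamma}J_{\Theta'}^2\le3D+30\gamma^2\|Y\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the upper estimate of Lemma \ref{lem:sandwich} with $\nu=\gamma$.

For (b), the objective of \eqref{eq:step} is continuous, convex in $h$ and affine in $W_\Theta$, and both variables range over compact convex sets. By the minimax theorem \cite{sion}, the minimum and maximum can be exchanged. Hence there is $\Theta'\in\Sigma_\varepsilon$ such that
\[
\ell_{\Theta'}(h)+\tfrac32\|\bF h\|_F^2\ge-D\qquad\text{whenever }G+h\in\Gamma_\gamma.
\]
If $h$ is feasible, so is $h/3$. Substituting $h/3$ and multiplying by $3$ gives $\ell_{\Theta'}(h)+\frac12\|\bF h\|_F^2\ge-3D$. The lower estimate of Lemma \ref{lem:sandwich} now gives (b).
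\end{proof}

The plant $\Theta'$ may be very far from the true one. The next lemma handles this by extending the segment between them beyond $\Theta'$.

\begin{lemma}\label{lem:reflect}
Let $\gamma\le1/30$, $G\in\Gamma_\gamma$, $\Theta,\Theta'\in\Sigma_\varepsilon$ and $\theta\in(0,1]$. Then
\[
r_\Theta(G;\gamma)\le\Big(1+\frac1\theta\Big)\Big(r_{\Theta'}(G;\gamma)+\fR_{(1+2\theta)\varepsilon}(\gamma)+30\gamma^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\Theta_t=\Theta'+t(\Theta-\Theta')$. Since $W_\Theta$ is affine in $\Theta$, both $\Theta_1=\Theta$ and $\Theta_{-\theta}$ lie in $\Sigma_{(1+2\theta)\varepsilon}$.

We first show that, for each $G\in\Gamma_\gamma$, the function $\phi_G(t)=\log J_{\Theta_t}(G)$ is within $15\gamma^2$ of an affine function on $[-1,1]$. Put
\[
\Xi=(\bW_\Theta-\bW_{\Theta'})G(I+\bW_{\Theta'}G)^{-1},\qquad\|\Xi\|_2\le\nu:=\frac{2\gamma}{1-\gamma}\le2.07\gamma.
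\]
Then $I+\bW_{\Theta_t}G=(I+t\Xi)(I+\bW_{\Theta'}G)$. So with $S=\cC\PHI_{\Theta'}(G)$ we have $J_{\Theta_t}(G)^2=\ip S{S\,\Omega(t\Xi)}$. Write this as $\|S\|_F^2(1+y_t)$, and let $c=2\ip S{S\Xi}/\|S\|_F^2$. For $|t|\le1$, \eqref{eq:neumann} gives
\[
|y_t|\le2.35\nu\le\tfrac16,\qquad|y_t+ct|\le3.5\nu^2.
\]
Since $|\log(1+y)-y|\le0.6y^2$ for $|y|\le1/6$,
\[
|\phi_G(t)-\phi_G(0)+ct/2|\le\tfrac12\big(3.5+0.6\cdot2.35^2\big)\nu^2\le15\gamma^2.
\]

Now let $\lambda=\theta/(1+\theta)$, and define
\[
\mathcal E[f]=\lambda f(1)+(1-\lambda)f(-\theta)-f(0).
\]
This functional vanishes on affine functions. The remainder above is zero at $t=0$, so $|\mathcal E[\phi_G]|\le15\gamma^2$ for all $G\in\Gamma_\gamma$. Let $G'$ attain $\fR=\fR_{(1+2\theta)\varepsilon}(\gamma)$, and put $f(t)=r_{\Theta_t}(G;\gamma)$ and $g(t)=r_{\Theta_t}(G';\gamma)$. The optimal costs cancel in $f-g=\phi_G-\phi_{G'}$. Both $f$ and $g$ are nonnegative, because $G,G'\in\Gamma_\gamma$. Therefore
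\[
\lambda f(1)-f(0)\le\mathcal E[f]\le\mathcal E[g]+30\gamma^2\le\fR+30\gamma^2.
\]
Add $f(0)$ and divide by $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A replacement is made only when $D>60\gamma^2\|Y\|_F^2$. By Lemma \ref{lem:step}(a), it lowers $J_\Theta^2$ by at least $D/2$ for every $\Theta\in\Sigma_\varepsilon$. So the cost on each consistent plant never increases during the run.

To count replacements at level $\gamma$, let
\[
\mu(G)=\min_{\Theta\in\Sigma_\varepsilon}\Big\{J_\Theta(G)^2-\min_{\Gamma_\gamma}J_\Theta^2\Big\}\ge0.
\]
At a replacement, Lemma \ref{lem:step}(b) gives $\mu(G)\le\frac72D$. Hence
\[
0\le\mu(G+h)\le\mu(G)-D/2\le\tfrac67\mu(G).
\]
The same chain and \eqref{eq:gain} show that a replacement requires $\mu(G)\ge D/2>30\gamma^2\|Y\|_F^2\ge(\gamma J^\star)^2$. When the level is entered, $\mu\le J_{\Theta^\star}(G_0)^2$. The stated count follows because $2/\log(7/6)<13$.

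Let $G\in\Gamma_\gamma$ be the iterate with which the algorithm leaves level $\gamma$. Then $D\le60\gamma^2\|Y\|_F^2$. By Lemma \ref{lem:step}(b) and \eqref{eq:gain}, some $\Theta'\in\Sigma_\varepsilon$ satisfies
\[
J_{\Theta'}(G)^2-\min_{\Gamma_\gamma}J_{\Theta'}^2\le210\gamma^2\|Y\|_F^2\le225\gamma^2J_{\Theta'}(G)^2.
\]
As $225\gamma^2\le1/4$, this gives $r_{\Theta'}(G;\gamma)\le-\frac12\log(1-225\gamma^2)\le150\gamma^2$. Lemma \ref{lem:reflect} then proves \eqref{eq:main} with $G$ in place of $\hat G$. Since $J_\Theta(\hat G)\le J_\Theta(G)$ on $\Sigma_\varepsilon$, it holds for $\hat G$ too. Taking $\theta=1$ and $\Theta=\Theta^\star$ gives \eqref{eq:oracle}.
\end{proof}

\subsection{Explicit Bounds}

Any upper bound on the minimax regret is now a guarantee for Algorithm 1, even if its proof uses a controller that depends on the true plant. We give two such bounds. Let $s=\sigma_{\min}(CZ_0)$, and read terms with $s$ in the denominator as $+\infty$ when $s=0$.

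\begin{proposition}\label{prop:R}
Let $\gamma\le1/30$, let $G$ minimize $J_{\Theta^\star}$ over $\Gamma_\gamma$, and let $\beta=\|\cC\PHI_{\Theta^\star}(G)\|_2$. Then
\[
\fR_{3\varepsilon}(\gamma)\le\min\Big\{7\gamma,\ \ 48\,\frac{\varepsilon^2\beta^2}{s^2}+315\gamma^2\Big\}.
\]
\end{proposition}
\begin{proof}
For $\Theta\in\Sigma_{3\varepsilon}$ and $G'\in\Gamma_\gamma$ we have $\|\bW_\Theta G'\|_2\le3\gamma\le1/10$. By \eqref{eq:gain}, the minimizer of $\|\bF G'\|_F$ over $\Gamma_\gamma$ has regret at most $\log\frac{1+3\gamma}{1-3\gamma}\le7\gamma$.

For the second bound, assume $s>0$, so that $C$ is invertible. We estimate the regret of $G$ on a plant $\Theta\in\Sigma_{3\varepsilon}$. Let $Y=\bF G$ and $G+h\in\Gamma_\gamma$. Optimality of $G$, and the upper estimate of Lemma \ref{lem:sandwich} applied to $h/6$, give
\[
\ell_{\Theta^\star}(h)\ge-\tfrac14\|\bF h\|_F^2-180\gamma^2\|Y\|_F^2.
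\]
The first block row of $W_{\Theta^\star}-W_\Theta$ is $(\Theta-\Theta^\star)Z_0$, so $\|(\Theta-\Theta^\star)C^{-1}\|_2\le4\varepsilon/s$. Since $\bW_\Theta-\bW_{\Theta^\star}=(\cM_\Theta-\cM_{\Theta^\star})\bH$, we get $\|(\bW_\Theta-\bW_{\Theta^\star})h\|_F\le(4\varepsilon/s)\|\bF h\|_F$. Thus
\[
|\ell_\Theta(h)-\ell_{\Theta^\star}(h)|\le\frac{8\varepsilon}{s}\|Y\|_2\|Y\|_F\|\bF h\|_F\le\tfrac14\|\bF h\|_F^2+\frac{64\varepsilon^2}{s^2}\|Y\|_2^2\|Y\|_F^2.
\]
The lower estimate of Lemma \ref{lem:sandwich}, with $\nu=3\gamma$, now yields
\[
J_\Theta(G)^2-J_\Theta(G+h)^2\le\Big(\frac{64\varepsilon^2}{s^2}\|Y\|_2^2+450\gamma^2\Big)\|Y\|_F^2.
\]
By \eqref{eq:J}, $\|Y\|_2\le(1+\gamma)\beta$. By \eqref{eq:gain} and $J_{\Theta^\star}(G)\le J_{\Theta^\star}(G+h)$,
\[
\|Y\|_F^2\le\Big(\frac{(1+\gamma)(1+3\gamma)}{1-\gamma}\Big)^2J_\Theta(G+h)^2\le1.4\,J_\Theta(G+h)^2.
\]
The claim follows from $\log(a/b)\le(a^2-b^2)/(2b^2)$.
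\end{proof}

\begin{corollary}\label{cor:quad}
Let $\mathcal D$ be the set of all parameters, and suppose $\rho:=\sqrt L\,\varepsilon(1+\|\PHI^\star_u\|_2)/\sigma_0\le1/31$. With the doubling schedule,
\[
\log\frac{\hat J}{J^\star}\le\min\Big\{54\rho,\ \ 96\,\frac{\varepsilon^2\|\cC\PHI^\star\|_2^2}{s^2}+4300\rho^2\Big\}.
\]
\end{corollary}
\begin{proof}
By Lemma \ref{lem:rep}, $\PHI^\star$ is realized by a parameter of level at most $\rho'=31\rho/30\le1/30$. Use \eqref{eq:oracle} at a level $\gamma\in[\rho',2\rho']$, where its first term is zero. By Proposition \ref{prop:R} with $\beta=\|\cC\PHI^\star\|_2$, the other two terms sum to at most $\min\{26\gamma,\ 96\varepsilon^2\beta^2/s^2+990\gamma^2\}$.
\end{proof}

This bound involves only closed-loop gains and two singular values of the measured data. If the plant is controllable and the input is persistently exciting of order $n+L$, as in \cite{xm}, then $\sigma_0$ is positive for noise-free data \cite[Corollary 2]{willems}, and $s\ge\sigma_{\min}(C)\sigma_0$. For $Q,R\succ0$, the sub-optimality is then $O(\varepsilon^2)$ as $\varepsilon\to0$.

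\begin{remark}
We can also compare in the quantities of \eqref{eq:xm}. Lemma 3 and the proof of Theorem 5 in \cite{xm} construct a parameter $G^0$ of level at most $2\eta\|\mathcal G^\star\|_2\le\mathcal B/6$ with\footnote{Those estimates also use $\|w_{[0,T-L]}\|_2\le\varepsilon$, which we count among the hypotheses in this remark.}
\[
\bF G^0=(\cC\PHI^\star+E_1)(I+E_2)^{-1},\qquad\|E_2\|_2\le\tfrac12,\qquad\|E_1\|_F/J^\star+\|E_2\|_2\le\mathcal B/6.
\]
Hence $\|\bF G^0-\cC\PHI^\star\|_F\le\mathcal BJ^\star/3$. If $\eta\|\mathcal G^\star\|_2\le1/60$, then \eqref{eq:approx}, \eqref{eq:oracle} and Proposition \ref{prop:R} give, for the doubling schedule,
\[
\log(\hat J/J^\star)\le104\sqrt L\,\varepsilon\|\mathcal G^\star\|_2+\mathcal B^2/7.
\]
The open-loop factors thus leave the first-order term even when no bound on $\sigma_0$ is available.
\end{remark}

\subsection{Sample Complexity}

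As in \cite{xm}, apply one input sequence of length $T$ in $N$ independent experiments with $\mathcal N(0,\sigma^2I)$ noise, and average the trajectories. Let $\sigma_0$ and $s$ be computed from the averaged data.

\begin{corollary}
Let $\delta\in(0,1)$ and $\kappa=2\sigma^2\max\{T,nL\}\log\frac{T+nL}{\delta}$. Run Algorithm 1 with the default choices, the doubling schedule and $\varepsilon^2=\kappa/N$. With probability at least $1-\delta$, if $N\ge961\kappa L(1+\|\PHI_u^\star\|_2)^2/\sigma_0^2$, then
\[
\log\frac{\hat J}{J^\star}\le\frac\kappa N\Big(\frac{96\|\cC\PHI^\star\|_2^2}{s^2}+\frac{4300L(1+\|\PHI^\star_u\|_2)^2}{\sigma_0^2}\Big).
\]
\end{corollary}
\begin{proof}
A centered Gaussian $d_1\times d_2$ matrix $W$ satisfies $\mathbb P[\|W\|_2\ge t]\le(d_1+d_2)e^{-t^2/(2v)}$, where $v=\max\{\|\mathbb EWW^\top\|_2,\|\mathbb EW^\top W\|_2\}$ \cite[Theorem 1.5]{tropp}. For $W=W_{\Theta^\star}$, the two expectations are $(T-L+1)\sigma^2I/N$ and $n(L-1)\sigma^2I/N$. So $\Theta^\star\in\Sigma_\varepsilon$ with probability at least $1-\delta$, and Corollary \ref{cor:quad} applies.
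\end{proof}

In comparison, \cite[Corollary 1]{xm} has rate $N^{-1/2}$ and a burn-in that grows with $\|\mathcal T\|_2^2$.

\subsection{Lower Bounds}

We now use the spectral norm and no design constraint. Part (a) below shows that a bound in terms of the level $\sqrt L\varepsilon\|G\|_2$ alone must be linear, at every horizon. Part (b) shows that the factor $1+1/\theta$ in \eqref{eq:main} is optimal up to a factor of four. Since $\fR_{\varepsilon'}$ is nondecreasing in $\varepsilon'$, it also shows that no finite factor is possible without inflation.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $L\ge2$ and $\gamma\in(0,1/30]$, there are a single trajectory, a bound $\varepsilon$, and two controllable scalar plants in $\Sigma_\varepsilon$ with the following properties. Each plant has a parameter $G\in\Gamma_\gamma$ with $\log(J_\Theta(G)/J_\Theta^\star)\le2\gamma^2$. Every controller has $\log(J_\Theta(\mathcal K)/J^\star_\Theta)\ge\gamma/100$ on one of the two.
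\item[(b)] Fix $\theta\in(0,1]$ and $c_1,c_2\ge0$. Suppose that for every instance and every two levels $\gamma\le1/30$ with $\Gamma_\gamma\ne\emptyset$, some controller satisfies
\[
r_\Theta(\mathcal K;\gamma)\le c_1\fR_{(1+2\theta)\varepsilon}(\gamma)+c_2\gamma^2
\]
at both levels and for all $\Theta\in\Sigma_\varepsilon$. Then $c_1\ge1/(2\theta)$.
\end{enumerate}
\end{theorem}

Part (b) and Section \ref{sec:example} use data with $L=2$, $\varepsilon=1$ and
\begin{equation}\label{eq:data}
X_0=[\xi I\ \ 0],\qquad U_0=[0\ \ V],\qquad X_1=[\xi I\ \ V],\qquad U_1=0,
\end{equation}
where $V$ is invertible. A parameter whose controller applies $u(0)=Kx(0)$ must have $G(0,0)=[I/\xi;V^{-1}K]$. The least level of such a parameter is therefore
\begin{equation}\label{eq:level}
\sqrt2\,\big(\xi^{-2}+\|V^{-1}K\|_2^2\big)^{1/2},
\end{equation}
attained with $G(1,0)=0$ and $G(1,1)=[I/\xi;0]$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
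In both parts $n=m=1$ and $\|\cC z\|_2^2=\sum_{t\le L-2}u(t)^2+x(L-1)^2$.

(a) Let $b=\sqrt{\gamma/(2L)}$, $\varepsilon=\gamma$, $A=1$ and $B=\pm b$. The record has length $4L$, with $x(t)=1$ throughout, $u(t)=b$ for $t<2L$, and $u(t)=-b$ afterwards. For either plant, $W_\Theta$ is an $(L-1)\times(3L+1)$ matrix with entries $\pm b^2$. Its norm is at most $2Lb^2=\varepsilon$.

Let the vector $g$ average $L$ data columns on which $u\equiv-B$, and let $G=I_L\otimes g$. This is a parameter of level $\sqrt L\varepsilon\cdot L^{-1/2}=\gamma$, and all blocks of $\bH G$ on or below the diagonal equal $[1;-B]$. After a unit disturbance with $j$ inputs remaining, the optimal input is the constant $-B/(1+jb^2)$. The final state and the optimal squared cost both equal $1/(1+jb^2)$. So the corresponding column of $\bF G$ is $1+jb^2$ times that of $\cC\PHI^\star_\Theta$. Hence
\[
\|\bF G-\cC\PHI_\Theta^\star\|_F\le\tfrac\gamma2J^\star_\Theta,\qquad(J^\star_\Theta)^2\le L,
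\]
and \eqref{eq:approx} gives the first claim.

Now fix a controller, with responses $\PHI^\pm$ on the two plants, whose operators we write as $\cM_\pm$. Any signal with $u=\mathcal Kx$ satisfies $z=\PHI^+\cM_+z$. With $\mathcal Z$ the downshift, this gives
\[
\PHI^-=\PHI^+\cM_+\PHI^-=\PHI^+(I-2b\mathcal Z\PHI_u^-).
\]
Let $P_\pm$ be $\PHI^\pm_u$ with its last row set to zero. Then $P_+-P_-=2bP_+\mathcal ZP_-$. The optimal values of $P_\pm$ are $\pm P$, where
\[
\frac{b^2L^2}5\le\|P\|_F^2=\sum_{j=0}^{L-1}\frac{jb^2}{(1+jb^2)^2}\le b^2L^2.
\]
If $\|P_\pm\mp P\|_F\le\|P\|_F/2$ held for both signs, we would have
\[
\|P\|_F\le\|P_+-P_-\|_F\le\tfrac92b\|P\|_F^2\le\tfrac94\gamma\|P\|_F,
\]
which is impossible. By \eqref{eq:pyth}, one of the plants therefore has
\[
J_\Theta(\mathcal K)^2-(J_\Theta^\star)^2\ge\frac{b^2L^2}{20}\ge\frac{\gamma}{40}(J^\star_\Theta)^2.
\]
This proves the second claim.

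(b) Use \eqref{eq:data} with $V=1$ and $\xi=\tau^{-2}$, and let $\tau\to0$. A controller with first gain $k$ has $J^2=1+k^2+(a+bk)^2$ on the plant $(a,b)$. The set $\Sigma_1$ contains $(1,0)$ and $(1,2)$. On $\Sigma_{1+2\theta}$ we have $|a-1|\le3\tau^2$ and $-2\theta\le b\le4$. So, uniformly on this set and for $|k|\le\tau$,
\[
\log J=\tfrac12\log2+\tfrac12bk+O(\tau^2).
\]
Take $\gamma_1=\sqrt2\tau^2$ and $\gamma_2=\sqrt{2(\tau^4+\tau^2)}$. By \eqref{eq:level}, the first level admits only $k=0$, and the second admits exactly $|k|\le\tau$.

The minimax regret at $\gamma_1$ is zero. On the plant $(1,0)$, the hypothesis thus gives $\frac12\log(1+k^2/2)\le2c_2\tau^4$, so $k=O(\tau^2)$. On the plant $(1,2)$, this controller has regret $\tau+O(\tau^2)$ at $\gamma_2$. The gain $-\tau$ shows that $\fR_{1+2\theta}(\gamma_2)\le2\theta\tau+O(\tau^2)$. Hence $\tau\le2c_1\theta\tau+O(\tau^2)$, and $c_1\ge1/(2\theta)$.
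\end{proof}

\section{An Example}\label{sec:example}

Theorem \ref{thm:main} gives more than a choice between robust synthesis and certainty equivalence, even a choice made with knowledge of the plant. Let $\tau\le1/30$, $\lambda=\tau/2$, $n=m=L=2$, and
\[
A=I,\qquad B=\operatorname{diag}(1,0),\qquad\|\cC z\|_2^2=\|x(0)\|_2^2+\lambda\|u(0)\|_2^2+\lambda\|x(1)\|_2^2.
\]
Take the data \eqref{eq:data} with $\xi=\sqrt2/\tau^2$ and $V=\operatorname{diag}(\sqrt2/\tau,1)$. The true noise matrix has norm $\varepsilon=1$. The first input is well excited, and the second is excited only at the noise level.

The optimal gain is $K^\star=\operatorname{diag}(-\frac12,0)$, which has level at most $\tau$ by \eqref{eq:level}. On the true plant,
\[
(J^\star)^2=2+\tfrac72\lambda,\qquad J^2-(J^\star)^2=\lambda\|\operatorname{diag}(\sqrt2,1)(K-K^\star)\|_F^2.
\]

\paragraph{Certainty equivalence:} Least squares returns $\hat A=\hat B=I$. The resulting gain is $-I/2$, so $J^2-(J^\star)^2=\lambda/4$.

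\paragraph{The program of \cite{xm}:} Here $\|\bF G\|_F^2=2+\lambda(2+\|K\|_F^2+\|I+K\|_F^2)\ge2+3\lambda$. The gain $K=0$ attains the objective value $\sqrt{2+4\lambda}/(1-\tau^2)$. A gain with $|K_{11}|\ge1/4$ has level at least $\tau/4$, and so has objective at least $\sqrt{2+3\lambda}/(1-\tau/4)$. This is larger, because
\[
\sqrt{\frac{2+4\lambda}{2+3\lambda}}\Big(1-\frac\tau4\Big)\le\Big(1+\frac\tau8\Big)\Big(1-\frac\tau4\Big)<1-\tau^2.
\]
Every solution thus has $|K_{11}|<1/4$, and $J^2-(J^\star)^2\ge\lambda/8$.

\paragraph{Algorithm 1:} The doubling schedule contains a level $\gamma\in[\tau,2\tau]$. This level admits $K^\star$, and it forces $\|K\|_2\le2$. For $\Theta\in\Sigma_3$ and $G\in\Gamma_\gamma$,
\[
\Theta[I;K]=I+K-W_\Theta G(0,0),\qquad\|W_\Theta G(0,0)\|_2\le3\gamma.
\]
Hence $J_\Theta(G)^2=\|\bF G\|_F^2+O(\lambda\gamma)$ uniformly, while $J_\Theta(G)^2\ge2$. The minimizer of $\|\bF G\|_F$ over $\Gamma_\gamma$ then shows that $\fR_3(\gamma)=O(\tau^2)$. By \eqref{eq:oracle}, $\log(\hat J/J^\star)=O(\tau^2)$.

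\medskip
Both other designs have $\log(J/J^\star)\ge\tau/70$, so the ratio of their losses to ours is unbounded as $\tau\to0$.

\section{Conclusion \& Discussion}\label{sec:conclusion}

The sub-optimality of data-driven SLS can be tied to the minimax regret of the recorded data, with absolute constants and by convex programming. A linear bound like that of \cite{xm} is the worst case of this quantity, and a quadratic bound like that of certainty equivalence is its well-excited case.

The optimality statement has three limits. First, the benchmark $\fR$ ranges over $\Gamma_\gamma$, and we do not claim that it bounds from below the regret of controllers outside that set. (Theorem \ref{thm:lower} does apply to all causal linear controllers.) Second, under strong excitation the remainder $\gamma^2$ can match or exceed $\fR$, so we do not recover the exact asymptotic constant of \cite{wagenmaker}. Third, the numerical constants are conservative, and we have not tested the method numerically. We do not know whether a convex method can remove the remainder. It is also open whether the result extends to $\mathcal H_\infty$ and $\mathcal L_1$ costs, which lack the smoothness used in Lemma \ref{lem:reflect}.

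\end{document}
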